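\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1 , #2 \rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}

\title{On-Line Learning of Nonlinear Dynamical Systems: \\
Dimension-Free Exponential Forgetting in Bayes Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Process noise makes the Kalman filter forget its past exponentially fast, so a short auto-regression can compete with it on arbitrary bounded sequences. We prove an analogue for the optimal filter of a \emph{nonlinear} system, with constants that do not depend on the dimension of the hidden state. The dynamics may be any measurable map whose output satisfies a log-Sobolev inequality in the stationary regime. The observation function may be any square-integrable function. The rate of forgetting depends on just two noise parameters, and its logarithm has the optimal order.

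It follows that each such filter is within $\eps$ of a polynomial auto-regression with $\mathrm{poly}(1/\eps)$ coefficients. This gives a polynomial-time on-line algorithm with regret $O(T^{1-c})$ on every bounded sequence, against all of these filters in all dimensions at once. A lower bound shows that no algorithm can make $c$ independent of the noise parameters.
\end{abstract}

\section{Introduction}

Many time series are modelled as noisy measurements of a large hidden state that evolves nonlinearly. Turbulent flows and recurrent networks are two examples. The optimal forecast in such a model is given by the Bayes filter, which propagates a probability distribution over the hidden state. In high dimension this filter is expensive to run even when the model is known, and fitting the model is a non-convex problem over an unknown map of many variables.

For linear dynamical systems (LDS), \citet{KMTM} found a way around the fitting problem. They showed that non-degenerate process noise makes the Kalman filter of an observable system forget exponentially fast. The filter is therefore close to a short auto-regression (AR), and on-line gradient descent competes with it on \emph{arbitrary} bounded sequences. Their proof rests on the Riccati equation. We ask whether the phenomenon needs linearity, or whether process noise produces it in nonlinear systems too.

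There are two obstacles. First, the standard rates for nonlinear filters come from an overlap between the transition laws out of different states. In dimension $n$ this overlap is typically $e^{-\Omega(n)}$, and the resulting bound on the memory is exponential in $n$. Second, short memory does not by itself give a small model. A Lipschitz function of $\log(1/\eps)$ real variables may need super-polynomially many parameters at accuracy $\eps$.

We remove both obstacles. The process noise is measured by a number $\kappa\in(0,1)$, roughly the fraction of the state's fluctuation that is renewed at each step. The precision of the observations is bounded by a number $\ell\ge1$. Let $\cS(\kappa,\ell)$ be the family of all stationary systems with these parameters, as defined in Section~\ref{sec:prelim}. It is a non-parametric family, with no bound on the dimension and no smoothness requirement. It includes contractive recurrent networks, and also damped volume- and energy-preserving maps, however chaotic.

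Write $f_t(L)$ for the forecast of $Y_t$ made by the Bayes filter of a system $L$. The forecasts $\hat y_t$ of our algorithm satisfy
\begin{equation}
\frac1T\sum_{t=1}^T (Y_t-\hat y_t)^2 \le
\inf_{L\in\cS(\kappa,\ell)}\frac1T\sum_{t=1}^T (Y_t-f_t(L))^2 + C\,T^{-c}
\end{equation}
for every sequence with $|Y_t|\le 1$. The constants $C,c>0$ depend only on $\kappa$ and $\ell$, and each update takes $O(T^{1/4})$ arithmetic operations.

The paper thus makes three contributions. Theorem~\ref{thm:forget} gives exponential forgetting along individual sequences, at a dimension-free rate, with no assumption that the observations are weak or the likelihoods log-concave. Theorem~\ref{thm:approx} approximates the filter by a polynomial AR model of polynomial size. Theorems~\ref{thm:regret} and~\ref{thm:lower} give the regret bound and show that $c$ cannot be a universal constant. Our value of $c$ is very small, so the regret bound establishes polynomial learnability and is not a practical guarantee.

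\section{Literature}

Improper on-line learning of linear models goes back at least to \citet{Anava} and \citet{HSZ}. \citet{KMTM} compete with a finite family of Kalman filters, up to an error $\eps T$. Polylogarithmic regret against the Kalman filter of the system that generates the data was later obtained by \citet{Tsiamis}, \citet{Ghai} and \citet{SLIP}. \citet{DBH} apply spectral filtering to nonlinear dynamics, with rates governed by a control-theoretic quantity of the system. Their benchmark is not the Bayes filter.

For data generated by the model, \citet{Sharan} show that a window of length $s$ costs $O(1/s)$ in log-loss for finite hidden Markov models. \citet{ParkTu} extend this to nonlinear systems on $\RR^n$, with a capacity factor that grows with $n$. They obtain exponential rates for linear Gaussian systems and raise the question of such rates for nonlinear ones.

Stability of nonlinear filters is a classical subject. Exponential rates along individual sequences are known under global or local two-sided bounds on the transition density \citep{AZ,DFMP,GLM}. Rates in expectation follow from Dobrushin's coefficient \citep{BK,MY} or from a Poincar\'e inequality for the filter \citep{KM}. A general qualitative theorem is due to \citet{vH}.

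Dimension-free rates are much rarer. The closest result is that of \citet{Whiteley}, for linear signals and log-concave likelihoods. \citet{RvHa} treat weakly interacting lattice models. \citet{RvHb} show that an infinite-dimensional filter can fail to forget even when the signal mixes at once, if infinitely many measurements are taken per step. Theorem~\ref{thm:forget} needs no linearity, convexity or locality. It bounds instead how strongly a single observation can reweight the stationary law. To our knowledge it is the first result of this kind, and Theorem~\ref{thm:regret} is the first dimension-free regret bound against nonlinear Bayes filters.

Our tools have well-known sources. Hypercontractivity is due to \citet{Bonami}, \citet{Nelson} and \citet{Gross}, and its reverse form to \citet{Borell}. It is known to yield a spectral gap for a single positive operator or semigroup \citep{Aida,Hino,Miclo}, whereas we need products of operators chosen by an adversary. Subtracting a common part of two densities while staying in an invariant class is a standard device for transfer operators \citep{Young}. Deducing analyticity from projective contraction follows \citet{Ruelle} and \citet{HanMarcus}. \citet{BoydChua} approximate systems with fading memory by polynomials. The new ingredient is the invariant class, which is defined by the ratio of the $L^2$ norm to the geometric mean.

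\section{Preliminaries}
\label{sec:prelim}

We consider systems $L$ of the form
\begin{align}
\phi_t &= G(\phi_{t-1})+\omega_t, \label{eq:state}\\
Y_t &= F(\phi_t)+\nu_t. \label{eq:obs}
\end{align}
The hidden state $\phi_t$ lies in $\RR^n$, and $Y_t$ is scalar. The noises $\omega_t\sim\cN(0,W)$ and $\nu_t\sim\cN(0,v)$ are independent, with $W>0$ and $v>0$. The maps $G$ and $F$ are measurable, and $G$ may use fresh independent randomness at each step. The initial state $\phi_0$ is drawn from a stationary law $\mu$. Our upper bounds use \eqref{eq:state} only through Definition~\ref{def:noisy}, so $(\phi_t)$ may also be any other stationary Markov chain that satisfies that definition.

All densities and norms are taken with respect to $\mu$. We write $\inner ab=\int ab\,d\mu$, without conjugation, and
\[
\norm a_p=\Big(\int |a|^p\,d\mu\Big)^{1/p}\quad(p\neq0),
\qquad \norm a_0=\exp\int\log |a|\,d\mu .
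\]
The quantity $\norm a_p$ is non-decreasing in $p$, and $\norm{ab}_0=\norm a_0\norm b_0$. Define
\[
(Pa)(x)=\EE[a(\phi_0)\mid\phi_1=x],\qquad (P^*b)(x)=\EE[b(\phi_1)\mid\phi_0=x].
\]
Thus $P$ moves a density forward by one step, and $P^*$ is its adjoint.

\begin{defn}
\label{def:noisy}
Let $0<\kappa<1$. The system is \emph{$\kappa$-noisy} if, for $Q\in\{P,P^*\}$ and all non-negative $a\in L^2$,
\begin{equation}
\label{eq:hyper}
\norm{Qa}_2\le\norm a_{2-\kappa}\qquad\text{and}\qquad\norm{Qa}_0\ge\norm a_\kappa .
\end{equation}
\end{defn}

At $\kappa=0$ both inequalities hold for every chain, by Jensen's inequality. The next lemma, proved in Appendix~\ref{app:lsi}, shows how process noise improves them. We write $\Ent(X)=\EE X\log X-\EE X\log\EE X$.

\begin{lem}
\label{lem:lsi}
Suppose that $Z=G(\phi_0)$ satisfies the log-Sobolev inequality
\begin{equation}
\label{eq:lsi}
\Ent\big(u(Z)^2\big)\le 2A\;\EE\big[\nabla u(Z)'\,W\,\nabla u(Z)\big]
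\end{equation}
for some $A>0$ and all smooth bounded $u$. Then the system is $\kappa$-noisy with $\kappa=1/(1+A)$.
\end{lem}

We use the following standard facts \citep{Gross,Chafai}, stated for $W=I$. The law $\cN(0,\Sigma)$ has log-Sobolev constant $\norm\Sigma$. A $\rho$-Lipschitz map multiplies the constant by at most $\rho^2$. Constants are sub-additive under convolution, and the inequality passes to weak limits.

\begin{example}
\label{ex:systems}
The following systems are $\kappa$-noisy in every dimension. Here $0<\rho<1$.
\begin{enumerate}
\item Stable LDSs whose stationary covariance $\Sigma$ satisfies $W\ge\kappa\Sigma$.
\item Systems with $W=wI$ and a $\rho$-Lipschitz map $G$, such as a contractive recurrent network. The facts above give $A=\rho^2(A+1)$, so $\kappa=1-\rho^2$.
\item Systems with $W=(1-\rho^2)I$ and $G=\rho U$, where $U$ is any measurable map that preserves $\cN(0,I)$. Again $\kappa=1-\rho^2$. One may take the flow, over any time, of a vector field that preserves volume and Euclidean norm, such as the truncated Euler equations.
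\item Systems with $W=wI$ and any measurable $G$ with $|G|\le R$, where $\kappa$ depends only on $R^2/w$. To see this, absorb half of the noise into $G$. By \citet{CCN}, a Gaussian convolution of a law on a ball has a log-Sobolev constant bounded in terms of the radius and the variance alone.
\item Any permutation of $\{-1,1\}^n$, followed by independent flips of the coordinates with probability $(1-\rho)/2$. Here \eqref{eq:hyper}, with $\kappa=1-\rho^2$, is given by the inequalities of \citet{Bonami} and \citet{Borell}.
\end{enumerate}
\end{example}

A \emph{likelihood} is a measurable function $g$ of the state with values in $[0,1]$ and finite \emph{cost}
\[
\ell(g)=-\int\log g\,d\mu .
\]
Given likelihoods $g_1,g_2,\dots$ and an initial probability density $\pi_0$, the Bayes filter is
\begin{equation}
\label{eq:filter}
\pi_t=\frac{M_t\pi_{t-1}}{\norm{M_t\pi_{t-1}}_1},\qquad M_ta=g_t\cdot Pa .
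\end{equation}
For the observations \eqref{eq:obs} we take $\pi_0=1$ and $g_t=\exp(-(Y_t-F)^2/2v)$. The forecast of $Y_{t+1}$ is
\begin{equation}
f_{t+1}=f_{t+1}(L)=\inner{F}{P\pi_t}.
\end{equation}
These formulas make sense for every real sequence, whether or not $L$ generated it. For an LDS they give the Kalman filter.

For $\ell\ge1$, let $\cS(\kappa,\ell)$ be the family of all $\kappa$-noisy systems with
\[
\norm F_2\le1\qquad\text{and}\qquad v\ge 2/\ell .
\]
If $|Y_t|\le1$, then $\ell(g_t)=\norm{Y_t-F}_2^2/2v\le\ell$. Other bounds on $|Y_t|$ and $\norm F_2$ reduce to these by rescaling. Throughout the paper we use the constants
\begin{equation}
\label{eq:constants}
\eta=\kappa^2/4,\qquad K=e^{\ell/\eta},\qquad\gamma=\exp(-K^{-6}),\qquad r=\exp(-K^8).
\end{equation}
Note that $K>54$ and $\ell\le e^\ell\le K$.

\section{Exponential Decay and Polynomial AR Approximation}

For the Kalman filter, \citet{KMTM} obtain a contraction by working in the norm defined by the Riccati solution. Here that role is played by the \emph{spread} of a non-negative function,
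\begin{equation}
\Delta(a)=\log\frac{\norm a_2}{\norm a_0}\ \ge 0 .
\end{equation}
It does not change when $a$ is multiplied by a positive constant. Process noise contracts it, an observation raises it by at most its cost, and two functions of bounded spread must overlap.

\begin{lem}
\label{lem:spread}
Let the system be $\kappa$-noisy, and let $a,a',b$ have finite spread.
\begin{enumerate}
\item $\Delta(Qa)\le(1-\eta)\Delta(a)$ for $Q\in\{P,P^*\}$.
\item $\Delta(ga)\le\Delta(a)+\ell(g)$ for every likelihood $g$.
\item If $\inner ab=\inner{a'}b=m$, then
\[
\inner{\min(a,a')}{b}\ge\frac m2\exp\big(-\Delta(a)-\Delta(a')-2\Delta(b)\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $\alpha=\kappa^2/(2-\kappa)^2\ge\eta$, so that $\frac1{2-\kappa}=\frac{1-\alpha}2+\frac\alpha\kappa$. H\"older's inequality gives $\norm a_{2-\kappa}\le\norm a_2^{1-\alpha}\norm a_\kappa^\alpha$. By \eqref{eq:hyper},
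\[
\frac{\norm{Qa}_2}{\norm{Qa}_0}\le\frac{\norm a_{2-\kappa}}{\norm a_\kappa}
\le\Big(\frac{\norm a_2}{\norm a_\kappa}\Big)^{1-\alpha}
\le\Big(\frac{\norm a_2}{\norm a_0}\Big)^{1-\eta}.
\]
This is the first claim. The second follows from $\norm{ga}_2\le\norm a_2$ and $\norm{ga}_0=e^{-\ell(g)}\norm a_0$.

For the third, consider the probability densities $x=ab/m$ and $x'=a'b/m$. Since $m\le\norm a_2\norm b_2$, we have $\norm x_0\ge e^{-\Delta(a)-\Delta(b)}$, and similarly for $x'$. Also $\norm{\max(x,x')}_0\le\norm{x+x'}_1=2$. Hence
\[
\norm{\min(x,x')}_1\ge\norm{\min(x,x')}_0
=\frac{\norm x_0\norm{x'}_0}{\norm{\max(x,x')}_0}\ge\frac12\norm x_0\norm{x'}_0 .\qedhere
\]
\end{proof}

The following theorem is the basis of everything else.

\begin{thm}[Dimension-Free Forgetting]
\label{thm:forget}
Let the system be $\kappa$-noisy, and let $g_1,\dots,g_t$ be arbitrary likelihoods. Let $\pi_j$ and $\pi'_j$ be the filters \eqref{eq:filter} started from two densities of spread at most $\Delta_0$.
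\begin{enumerate}
\item With $\bar\ell=\frac1t\sum_{j=1}^t\ell(g_j)$,
\begin{equation}
\norm{\pi_t-\pi_t'}_1\le2e^{-\delta t},\qquad
\delta=\frac{\kappa^2}{60}\exp\Big(-\frac{16\bar\ell+8\Delta_0/t}{\kappa^2}\Big).
\end{equation}
\item Suppose that $\ell(g_j)\le\ell$ for all $j$, where $\ell\ge1$, and that $\Delta_0\le\log K$. Then $\Delta(\pi_t)\le\log K$, $\norm{\pi_t}_2\le K$, and
\begin{equation}
\label{eq:forget2}
\norm{\pi_t-\pi'_t}_2\le8K\gamma^t .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Write $\ell_j=\ell(g_j)$. Define backward functions by $b_t=1$ and $b_{j-1}=M_j^*b_j=P^*(g_jb_j)$. By Lemma~\ref{lem:spread},
\begin{equation}
\label{eq:back}
\Delta(b_j)\le\sum_{i=j+1}^t(1-\eta)^{i-j}\ell_i .
\end{equation}

We run the two filters without normalisation, and at each step remove a fraction of their common part. Start from $a_0=\pi_0/\inner{\pi_0}{b_0}$ and $a_0'=\pi_0'/\inner{\pi'_0}{b_0}$, and set
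\begin{align*}
u_j&=M_ja_{j-1}, & a_j&=u_j-\eta\min(u_j,u_j'),\\
u_j'&=M_ja'_{j-1}, & a'_j&=u'_j-\eta\min(u_j,u_j').
\end{align*}
The removal does not affect the difference, so $a_j-a_j'=M_j\cdots M_1(a_0-a_0')$. The function $M_t\cdots M_1a_0$ has integral $\inner{a_0}{b_0}=1$, so it equals $\pi_t$. The same holds for $\pi_t'$, and therefore
\begin{equation}
\label{eq:diff}
\pi_t-\pi_t'=a_t-a_t' .
\end{equation}
By induction, $\inner{a_j}{b_j}$ and $\inner{a_j'}{b_j}$ have a common value $m_j$, and $\inner{u_j}{b_j}=\inner{u'_j}{b_j}=m_{j-1}$. In particular, $m_0=1$ and $m_t=\norm{a_t}_1=\norm{a_t'}_1$.

Next we bound the spreads. Since $(1-\eta)u_j\le a_j\le u_j$, we have $\Delta(a_j)\le\Delta(u_j)+\log\frac1{1-\eta}$. Moreover, $(1-\eta)\log\frac1{1-\eta}\le\eta$. Lemma~\ref{lem:spread} then gives $\Delta(u_j),\Delta(u_j')\le\sigma_j$, where
\begin{equation}
\label{eq:sigma}
\sigma_0=\Delta_0,\qquad\sigma_j=(1-\eta)\sigma_{j-1}+\eta+\ell_j .
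\end{equation}
The third part of the lemma now yields
\begin{equation}
\label{eq:mass}
m_j=m_{j-1}-\eta\inner{\min(u_j,u_j')}{b_j}
\le m_{j-1}\Big(1-\frac\eta2e^{-2\sigma_j-2\Delta(b_j)}\Big).
\end{equation}

Summing the geometric series in \eqref{eq:back} and \eqref{eq:sigma}, we find
\[
\frac1t\sum_{j=1}^t\big(2\sigma_j+2\Delta(b_j)\big)\le2+\frac{4\bar\ell+2\Delta_0/t}{\eta}.
\]
We multiply the inequalities \eqref{eq:mass}, use $1-x\le e^{-x}$, and apply Jensen's inequality to the average over $j$. Since $\eta/(2e^2)\ge\kappa^2/60$, this gives $m_t\le e^{-\delta t}$. Part 1 follows from \eqref{eq:diff}.

In part 2 we have $(1-\eta)\log K+\ell=\log K$. By induction, $\Delta(\pi_j)\le\log K$, $\Delta(b_j)\le\log K$ and $\sigma_j\le1+\log K$. Hence $\norm{\pi_t}_2\le K\norm{\pi_t}_0\le K$. Since $\eta/(2e^2)\ge1/(2e^2\log K)\ge K^{-2}$, inequality \eqref{eq:mass} gives $m_t\le\gamma^t$. Finally,
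\[
\norm{a_t}_2\le e^{\Delta(a_t)}\norm{a_t}_1\le\frac{eK}{1-\eta}\gamma^t\le4K\gamma^t,
\]
and likewise for $a'_t$. Now \eqref{eq:diff} gives \eqref{eq:forget2}.
\end{proof}

The proof never compares the transition laws out of two individual states. This is why the dimension does not appear, and why $G$ need not be continuous or contractive. Part 1 also covers unbounded observations. If the data are generated by \eqref{eq:obs}, then $\bar\ell\to\frac12+\mathrm{Var}_\mu(F)/v$ almost surely, because the chain is ergodic by the case $g_j=1$. The almost-sure rate of forgetting is then bounded below in terms of $\kappa$ and the signal-to-noise ratio alone.

We also need a linear form of \eqref{eq:forget2}.

\begin{cor}
\label{cor:rank}
Under the assumptions of part 2, put $z=\norm{M_t\cdots M_1\pi_0}_1$, $\bar M=M_t\cdots M_1/z$ and $\beta=\bar M^*1$. Then $z\ge K^{-t-1}$, $\norm\beta_2\le K^2$, and every complex $a\in L^2$ satisfies
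\begin{equation}
\label{eq:rank}
\norm{\bar Ma-\inner a\beta\,\pi_t}_2\le32K^3\gamma^t\norm a_2 .
\end{equation}
\end{cor}

\begin{proof}
We have $\norm{\pi_0}_0\ge\norm{\pi_0}_2/K\ge1/K$ and $\norm{M_ja}_0\ge e^{-\ell}\norm a_0$ for $a\ge0$. This bounds $z$. Next, $1=\inner{\pi_0}\beta\ge\norm{\pi_0}_0\norm\beta_0$ and $\Delta(\beta)=\Delta(b_0)\le\log K$, so $\norm\beta_2\le K^2$.

If $a\ge0$ has spread at most $\log K$, then $\bar Ma/\inner a\beta$ is the filter started from $a/\norm a_1$. For such $a$, \eqref{eq:forget2} gives \eqref{eq:rank} with $8$ in place of $32$. Any real $a\ne0$ is the difference of $a_++\norm a_2$ and $a_-+\norm a_2$. Each of these has norm at most $2\norm a_2$ and spread at most $\log2$, which proves \eqref{eq:rank} for real $a$. A real operator has the same norm on complex $L^2$.
\end{proof}

We turn to approximation. For a regression depth $s\ge1$, put $d=\lceil s/r^2\rceil$. Let $\psi(y)\in[-1,1]^N$ be the vector of products of Chebyshev polynomials
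\begin{equation}
\label{eq:features}
\psi_k(y)=\prod_{j=1}^s\cos(k_j\arccos y_j),\qquad k\in\mathbb Z_{\ge0}^s,\quad k_1+\dots+k_s\le d,
\end{equation}
where $y\in[-1,1]^s$. The number of these features is
\begin{equation}
\label{eq:N}
N=\binom{s+d}{s}\le\big(e(2+r^{-2})\big)^s\le\exp(3K^8s).
\end{equation}

\begin{thm}[Polynomial AR Approximation]
\label{thm:approx}
For every $L\in\cS(\kappa,\ell)$ and $s\ge1$, there is $\theta\in\RR^N$ with $|\theta|\le2^sK$ such that, for every sequence with $|Y_t|\le1$ and every $t\ge s$,
\begin{equation}
\big|f_{t+1}(L)-\theta'\psi(Y_{t-s+1},\dots,Y_t)\big|\le11K\gamma^s .
\end{equation}
In particular, accuracy $\eps$ is attained with $s=O(\log(1/\eps))$ and $N=\mathrm{poly}(1/\eps)$, where the constants and the exponent depend only on $\kappa$ and $\ell$.
\end{thm}

Keeping the total degree proportional to $s$ requires analyticity in a neighbourhood that does not shrink as $s$ grows. We establish this first. For $\zeta\in\mathbb C$, let $M(\zeta)a=e^{-(\zeta-F)^2/2v}Pa$. The forecast made from a window of length $s$ is
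\begin{equation}
\Phi_s(\zeta_1,\dots,\zeta_s)=
\frac{\inner F{PM(\zeta_s)\cdots M(\zeta_1)1}}{\inner1{M(\zeta_s)\cdots M(\zeta_1)1}} .
\end{equation}
Its numerator and denominator are entire functions.

\begin{lem}[Uniform Analyticity]
\label{lem:analytic}
Let $L\in\cS(\kappa,\ell)$, $y\in[-1,1]^s$ and $|\zeta_j-y_j|\le r$ for all $j$. Then the denominator of $\Phi_s(\zeta)$ is non-zero, and $|\Phi_s(\zeta)|\le3K$.
\end{lem}

\begin{proof}
On the strip $|\mathrm{Im}\,x|\le r$, the derivative of $e^{-x^2/2v}$ has modulus at most $((ev)^{-1/2}+r/v)e^{r^2/2v}\le2\ell$. Hence, in the operator norm of $L^2$,
\[
\norm{M(y_j)}\le1,\qquad\norm{M(\zeta_j)-M(y_j)}\le2\ell r .
\]
Let $\pi_j$ be the real filter along $y$, with $\pi_0=1$. Split $\{1,\dots,s\}$ into blocks of length $k_0=\lceil K^7\rceil$, followed by at most one shorter block.

Consider a block $i+1,\dots,i+k$. Apply Corollary~\ref{cor:rank} to it with the initial density $\pi_i$, obtaining $z$, $\bar M$ and $\beta$. Put $\tilde M=M(\zeta_{i+k})\cdots M(\zeta_{i+1})/z$. By the choice of $r$,
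\[
\norm{\tilde M-\bar M}\le K^{k_0+1}\big((1+2\ell r)^{k_0}-1\big)\le4k_0\ell K^{k_0+1}r\le K^{-6}/8 .
\]
Suppose that $M(\zeta_i)\cdots M(\zeta_1)1$ is a non-zero multiple of $\pi_i+a$, with $\norm a_2\le K^{-5}$. This is true for $i=0$. Since $\norm{\pi_i+a}_2\le2K$, inequality \eqref{eq:rank} gives
\[
\tilde M(\pi_i+a)=(1+\inner a\beta)\,\pi_{i+k}+a^+,\qquad
\norm{a^+}_2\le\big(32K^3\gamma^k+\tfrac14\big)K^{-5}.
\]
Also $|1+\inner a\beta|\ge1-K^{-3}\ge\frac12$.

In a full block, $32K^3\gamma^{k_0}\le32K^3e^{-K}\le\frac14$. Dividing by $1+\inner a\beta$ shows that the supposition holds again at time $i+k_0$. In the shorter block we still have $\norm{a^+}_2\le\frac14$. Consequently, $M(\zeta_s)\cdots M(\zeta_1)1$ is a non-zero multiple of $\pi_s+a$ with $\norm a_2\le\frac12$. We conclude from $|\inner1{\pi_s+a}|\ge\frac12$ and $|\inner F{P(\pi_s+a)}|\le K+\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
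Apply \eqref{eq:forget2} to the last $s$ observations, with the initial densities $\pi_{t-s}$ and $1$. Since $\norm F_2\le1$,
\begin{equation}
\label{eq:window}
|f_{t+1}-\Phi_s(Y_{t-s+1},\dots,Y_t)|\le8K\gamma^s .
\end{equation}

Let $c_k$, $k\in\mathbb Z^s$, be the Fourier coefficients of $\Phi_s(\cos x_1,\dots,\cos x_s)$. If $|\mathrm{Im}\,x|\le r/2$, then $|\cos x-\cos\mathrm{Re}\,x|\le e^{r/2}-1\le r$. Lemma~\ref{lem:analytic} therefore allows us to shift each contour by $\pm ir/2$, which gives $|c_k|\le3Ke^{-r|k|_1/2}$. Hence
\[
\sum_{|k|_1>d}|c_k|\le3Ke^{-rd/4}\Big(\sum_{j\in\mathbb Z}e^{-r|j|/4}\Big)^s
\le3K\Big(e^{-1/(4r)}\big(1+\tfrac8r\big)\Big)^s\le3K\gamma^s .
\]
The function is real and even in each $x_j$. The terms with $|k|_1\le d$ thus sum to $\theta'\psi$, where $\theta_k=2^{\#\{j:k_j>0\}}c_k$. On real arguments $|\Phi_s|\le K$, so Parseval's identity gives $|\theta|\le2^sK$. Combining the tail bound with \eqref{eq:window} completes the proof.
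\end{proof}

We end the section with two examples that delimit Theorem~\ref{thm:forget}. \citet{KMTM} show that exponential forgetting can fail when $W=0$. For nonlinear systems, the size of $W$ alone does not determine a rate either.

\begin{example}
Let $n=1$, $W=1$, $G(x)=R\sign x$ and $F(x)=\sign x$. On the sequences $Y_1=\pm1$, $Y_2=Y_3=\dots=0$, the forecasts are $f_{t+1}=\pm\tanh(1/v)(1-2\PP(\omega_1>R))^t$. This decay is arbitrarily slow for large $R$. Condition \eqref{eq:lsi} excludes such bottlenecks.
\end{example}

The second example shows that the exponent $\ell/\kappa^2$ has the right order. Observations can create a bottleneck that the dynamics do not have.

\begin{example}
\label{ex:sharp}
Let $n=1$, $\kappa\le1/30$ and $\ell\ge8$. Take $W=\kappa$ and $G(x)=\rho x$ with $\rho^2=1-\kappa$. Then $\mu=\cN(0,1)$, and $P$ is compact, self-adjoint and non-negative definite. Put
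\[
R^2=\frac{\ell}{4\kappa},\qquad V=\frac\ell2e^{R^2/8}\ge\frac{\ell}{64\kappa^2}.
\]
Use the same likelihood $g$ at every step. It equals $1$ on the two half-lines $I_\pm=\{\pm x\ge R\}$, equals $e^{-\ell/2}$ on $I_0=\{|x|\le R/2\}$, and equals $e^{-V}$ elsewhere. Its cost is at most $\ell/2+Ve^{-R^2/8}=\ell$.

Let $\lambda_1\ge\lambda_2$ be the top eigenvalues of $H=\sqrt gP\sqrt g$. Let $H_0$ be the sum of its diagonal blocks on $I_+$, $I_-$ and $I_0$. From any point of $I_+$, the chain moves below $R/2$ with probability at most $e^{-R^2/32\kappa}$. By Cauchy--Schwarz and symmetry, the six off-diagonal blocks among these sets have norm at most $e^{-R^2/64\kappa}$. Therefore
\[
\norm{H-H_0}\le6e^{-R^2/64\kappa}+2e^{-V/2}\le8e^{-\ell/256\kappa^2}.
\]
From any point of $I_+$, the chain stays in $I_+$ with probability at least $\PP(\cN(0,1)\ge\sqrt\ell/2)\ge e^{-\ell/2}$. The blocks on $I_\pm$ thus have equal norms of at least $e^{-\ell/2}$, while the block on $I_0$ has norm at most $e^{-\ell/2}$. So the top eigenvalue of $H_0$ is multiple, and Weyl's inequality gives
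\[
1-\lambda_2/\lambda_1\le16e^{\ell/2-\ell/256\kappa^2}\le e^{-\ell/512\kappa^2}.
\]
The operator $M=gP$ also has the eigenvalues $\lambda_1$ and $\lambda_2$, and $\norm{M^t}\le\lambda_1^{t-1}$. If \eqref{eq:forget2} held with a bound $C\tilde\gamma^t$, then the proof of Corollary~\ref{cor:rank} would put $M^t$ within $O((\tilde\gamma\lambda_1)^t)$ of an operator of rank one. This forces $\tilde\gamma\ge\lambda_2/\lambda_1$. In this range of parameters, the best uniform rate of forgetting is therefore $\exp(-\Theta(\ell/\kappa^2))$.
\end{example}

\section{An Algorithm and Regret Bounds}

The features \eqref{eq:features} are the same for all systems in $\cS(\kappa,\ell)$. Competing with the whole family thus reduces to a single linear regression. Like \citet{KMTM}, we solve it by the projected gradient method of \citet{Zinkevich}. In Algorithm~\ref{alg}, $\Pi_D$ is the projection onto the Euclidean ball of radius $D$ in $\RR^N$.

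\begin{algorithm}
\caption{On-line Polynomial Auto-Regression}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Horizon $T$, noise parameters $\kappa$ and $\ell$.
\STATE Set $s=\lfloor\log T/(16K^8)\rfloor$. If $s=0$, predict $0$ in all rounds and stop.
\STATE Set $D=2^sK$, $\lambda=1/(4N\sqrt T)$ and $\theta_{s+1}=0$. Predict $0$ in rounds $1,\dots,s$.
\FOR{$t=s+1$ {\bfseries to} $T$}
\STATE Compute $\psi_t=\psi(Y_{t-s},\dots,Y_{t-1})$ and predict $\hat y_t=\theta_t'\psi_t$.
\STATE Observe $Y_t$ and set $\theta_{t+1}=\Pi_D\big(\theta_t-2\lambda(\hat y_t-Y_t)\psi_t\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm never estimates $G$, $F$, the hidden state or its dimension. We measure it by
\begin{equation}
\mathrm{Reg}_T=\sum_{t=1}^T(Y_t-\hat y_t)^2-\inf_{L\in\cS(\kappa,\ell)}\sum_{t=1}^T(Y_t-f_t(L))^2 .
\end{equation}
The competing system is chosen after the sequence is seen, and its dimension may be much larger than $T$.

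\begin{thm}
\label{thm:regret}
Let $0<\kappa<1$ and $\ell\ge1$. For every $T$ and every sequence with $|Y_t|\le1$, Algorithm~\ref{alg} satisfies
\begin{equation}
\mathrm{Reg}_T\le200K^2\,T^{1-c},\qquad c=K^{-15}=\exp(-60\ell/\kappa^2).
\end{equation}
Each round takes $O(T^{1/4})$ arithmetic operations.
\end{thm}

The proof, in Appendix~\ref{app:regret}, balances the regret of gradient descent against the error of Theorem~\ref{thm:approx}.

One might hope for regret $\sqrt T$, with the noise parameters entering only the constant. This is impossible, even with unlimited computation.

\begin{thm}
\label{thm:lower}
Let $\kappa\le1/2$ and $\ell\ge2$, and let $T$ be sufficiently large in terms of $\kappa$. For every forecasting algorithm, possibly randomised, there is a sequence in $\{-1,1\}^T$ on which
\begin{equation}
\EE\,\mathrm{Reg}_T\ge\tfrac1{13}\,T^{\,1-33(\kappa+e^{-\ell})}.
\end{equation}
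\end{thm}

The proof, in Appendix~\ref{app:lower}, builds a system of dimension $\mathrm{poly}(T)$ that recognises the subwords of length $O(\log T)$ of a given sequence. Over so few steps, the noise weakens its signal by only a small power of $T$.

\section{Conclusions}

The route from process noise to forgetting, and from forgetting to improper learning, needs neither linearity nor a bound on the dimension. It suffices that each step of the hidden chain is hypercontractive in both the forward and the reverse sense.

Two questions remain. First, we assume a stationary law, so the unstable LDSs covered by \citet{KMTM} lie outside our family. A dimension-free treatment of unstable nonlinear systems would need a notion of observability. Second, Example~\ref{ex:sharp} settles the order of the forgetting exponent, but the best regret exponent $c$ is only known to lie between $\exp(-60\ell/\kappa^2)$ and $33(\kappa+e^{-\ell})$. The slow forgetting in that example comes from two metastable regions. An algorithm that tracks a few such slow modes separately might do much better than a fixed window.

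\appendix

\section{Proof of Lemma~\ref{lem:lsi}}
\label{app:lsi}

This is the argument of \citet{Gross}, carried out along the heat flow. \citet{VW} make related computations for R\'enyi divergences.

\begin{proof}
After a linear change of coordinates, $W=I$. Let $B_\tau$ be a Brownian motion independent of $Z$, and put $X_\tau=Z+B_\tau$ for $0\le\tau\le1$. Then $X_1$ has law $\mu$, and $X_\tau$ has log-Sobolev constant at most $A+\tau$.

Let $b$ be smooth, with bounded derivatives, and bounded between two positive constants. Put $b_\tau(x)=\EE\,b(x+B_{1-\tau})$, so that $U_\tau=b_\tau(X_\tau)$ is a martingale. Fix $q\ne1$ and define
\[
p=p(\tau)=1+\frac{A(q-1)}{A+\tau},\qquad J(\tau)=\frac1p\log\EE\,U_\tau^p .
\]
The exponent $p$ vanishes at no more than one point, where $J$ extends continuously by $\EE\log U_\tau$. Elsewhere, It\^o's formula and $\dot p=-(p-1)/(A+\tau)$ give
\[
\dot J(\tau)=\frac{p-1}{\EE\,U_\tau^p}
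\left[\frac12\EE\big(U_\tau^{p-2}|\nabla b_\tau(X_\tau)|^2\big)-\frac{\Ent(U_\tau^p)}{p^2(A+\tau)}\right].
\]
The bracket is non-negative, by the log-Sobolev inequality applied to $b_\tau^{p/2}$. So $J(0)\le J(1)$ if $q>1$, and $J(0)\ge J(1)$ if $q<1$.

We have $(P^*b)(\phi_0)=\EE[U_0\mid\phi_0]$. By Jensen's inequality, $\log\norm{P^*b}_q$ is at most $J(0)$ for $q>1$ and at least $J(0)$ for $q<1$. With $p_1=1+(1-\kappa)(q-1)$, we obtain
\begin{equation}
\label{eq:full}
\norm{P^*b}_q\le\norm b_{p_1}\quad(q>1),\qquad
\norm{P^*b}_q\ge\norm b_{p_1}\quad(q<1).
\end{equation}
Approximation in $L^1(\mu)$ extends this to all measurable $b$ that are bounded between positive constants. The choices $q=2$ and $q=0$ give \eqref{eq:hyper} for $P^*$ on such functions.

Now let $a$ be such a function. The exponent $q=1+\frac1{1-\kappa}$ is conjugate to $2-\kappa$ and has $p_1=2$. Hence
\[
\norm{Pa}_2^2=\inner a{P^*Pa}\le\norm a_{2-\kappa}\norm{Pa}_2 .
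\]
The exponent $q=1-\frac1{1-\kappa}$ is conjugate to $\kappa$ and has $p_1=0$. The reverse H\"older inequality and \eqref{eq:full}, with $b=1/Pa$, give
\[
1=\inner a{P^*b}\ge\norm a_\kappa\norm{P^*b}_q\ge\norm a_\kappa/\norm{Pa}_0 .
\]
This is \eqref{eq:hyper} for $P$. For a general non-negative $a\in L^2$, apply the inequalities to $\min(a,R)+\eps$. Let $R\to\infty$ and then $\eps\to0$, using monotone convergence.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}
\label{app:regret}

\begin{proof}
If $s=0$, then $T^c\le\exp(16K^{-7})\le2$, and $\mathrm{Reg}_T\le T\le2T^{1-c}$. Assume that $s\ge1$. By \eqref{eq:N},
\[
4^sN\le\exp(4K^8s)\le T^{1/4}.
\]
A round takes $O(sN)$ operations, which gives the stated run-time.

Fix $L\in\cS(\kappa,\ell)$, and let $\theta$ be given by Theorem~\ref{thm:approx}, so that $|\theta|\le D$. The gradient $\nabla_t=2(\hat y_t-Y_t)\psi_t$ has norm at most $2(D\sqrt N+1)\sqrt N\le4DN$. The loss is convex and the projection is non-expansive, so
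\[
(Y_t-\hat y_t)^2-(Y_t-\theta'\psi_t)^2\le\nabla_t'(\theta_t-\theta)
\le\frac{|\theta_t-\theta|^2-|\theta_{t+1}-\theta|^2}{2\lambda}+8\lambda D^2N^2 .
\]
The sum of the right-hand side over $s<t\le T$ is at most $4D^2N\sqrt T\le4K^2T^{3/4}$.

Next, put $\eps=11K\gamma^s$. We have $|\theta'\psi_t-f_t(L)|\le\eps$ and $|f_t(L)|\le K$. Therefore
\[
(Y_t-\theta'\psi_t)^2-(Y_t-f_t(L))^2\le\eps(2+2K+\eps)\le154K^2\gamma^s .
\]
By the choice of $s$, we have $\gamma^s\le\gamma^{-1}T^{-1/(16K^{14})}\le1.01\,T^{-c}$. The first $s$ rounds contribute at most $s\le T^{1/4}$. The regret against $L$ is thus at most
\[
T^{1/4}+4K^2T^{3/4}+156K^2T^{1-c}\le200K^2T^{1-c},
\]
and this bound does not depend on $L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Draw $Y$ uniformly from $\{-1,1\}^T$. Every algorithm has expected loss at least $T$, and a system with $F=0$ always has loss $T$. We show that, with probability at least $1/2$, some system does substantially better.

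Put $h=\lceil16\log T\rceil$ and $s=2h+1$. For $i<i'$, the products $Y_{i+j}Y_{i'+j}$, $0\le j<h$, are independent uniform signs. By Hoeffding's inequality, with probability at least $1-\binom T2e^{-h/8}\ge1/2$, any two subwords of $Y$ of length $h$ at different positions disagree in more than $h/4$ places. Fix such a sequence.

For $s<t\le T$, call $w_t=(Y_{t-2h},\dots,Y_{t-1})$ a \emph{stored word}, and put $\sigma(w_t)=Y_{t-s}Y_t$. Put $\sigma=0$ on all other words of length $2h$. The stored words have distinct first halves and distinct second halves.

\emph{The system.} Consider a graph with a vertex $[u]$ for each sign word $u$ of length at most $h$, and a vertex $(u)$ for each sign word of length at most $h-1$. Write $o=(\emptyset)$. For $\chi\in\{-1,1\}$, the edges with label $\chi$ are:
\begin{itemize}
\item $o\to[\emptyset]$;
\item $[u]\to[u\chi]$, for $u$ of length less than $h$;
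\item $[u]\to(\tilde u)$, whenever $u\chi\tilde u$ is a stored word and $u$ has length $h$;
\item $(\chi u)\to(u)$, for $u$ of length less than $h-1$.
\end{itemize}
An edge of the third kind has sign $\sigma(u\chi\tilde u)$, and all other edges have sign $+1$. For each label, every vertex has at most one incoming and at most one outgoing edge.

The state $x$ has one coordinate per vertex. Let $\rho^2=1-\kappa$, $W=\kappa I$, $v=2/\ell$ and $F(x)=\sign x_o$. To define $G(x)$, let $\chi=\sign x_o$, and assign values to the vertices as follows. The vertex $[\emptyset]$ receives $\chi|\xi|$, with a fresh standard normal $\xi$. Any other vertex with an incoming edge labelled $\chi$ receives the coordinate of $x$ at the tail of that edge, times the sign of the edge. All remaining vertices receive fresh standard normals. Finally, all values are multiplied by $\rho$.

If $x\sim\cN(0,I)$, then conditioning on $x_o$ shows that $G(x)\sim\cN(0,\rho^2I)$. So $\mu=\cN(0,I)$ is stationary, and the system belongs to $\cS(\kappa,\ell)$ by Lemma~\ref{lem:lsi}.

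\emph{The law of the hidden signs.} Let $\chi_t=F(\phi_t)$. View the values as tokens that move along the edges, each carrying its own independent noise variables. A token is discarded after it visits $o$, or when it has no edge to follow. At each step, a new token is created at $[\emptyset]$ and at each vertex that receives a fresh value.

The signs $\chi_0,\dots,\chi_{t-1}$ determine which token is at $o$ at time $t$, and they depend only on the noise variables of other tokens. The token at $o$ is the one created from $\chi_{t-s}$ exactly when $t\ge s$ and $w=(\chi_{t-2h},\dots,\chi_{t-1})$ is a stored word. Its value is then
\[
\sigma(w)\chi_{t-s}\rho^s|\xi|+\sqrt{1-\rho^{2s}}\,\tilde\xi,
\]
with standard normals $\xi,\tilde\xi$ that are independent of each other and of the earlier signs. Otherwise its value is symmetric, given the earlier signs. Hence $\chi_0,\dots,\chi_{s-1}$ are independent uniform signs, and for $t\ge s$,
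\begin{equation}
\label{eq:signs}
\EE[\chi_t\mid\chi_0,\dots,\chi_{t-1}]=\eps\,\chi_{t-s}\,\sigma(\chi_{t-2h},\dots,\chi_{t-1}),
\qquad\eps=\tfrac2\pi\arcsin\rho^s .
\end{equation}

\emph{The forecasts.} Since $\chi_0$ is not observed, $f_t=0$ for $t\le s$. Let $t>s$ and $q=e^{-\ell}$. By \eqref{eq:signs}, given the observations before time $t-s$, each value of $(\chi_{t-s},\dots,\chi_{t-1})$ has probability between $2^{-s}(1-\eps)^s$ and $2^{-s}(1+\eps)^s$. The next $s$ likelihoods multiply this by $q^j$, where $j$ is the Hamming distance from $(Y_{t-s},\dots,Y_{t-1})$. Since $s\eps\to0$ as $T\to\infty$, for large $T$ the posterior probability lies between $0.9$ and $1.1$ times $q^j(1+q)^{-s}$.

We average \eqref{eq:signs} under this posterior. The exact match contributes with the sign of $Y_t$. The word in which only $\chi_{t-s}$ is wrong contributes with the opposite sign. At most $2T$ other words contribute, and each has $j>h/2$. Therefore
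\[
Y_tf_t\ge\eps(1+q)^{-s}\big(0.9-1.1q-2.2\,Tq^{h/2}\big)\ge\tfrac12\eps(1+q)^{-s}
\ge\tfrac1\pi T^{-33(\kappa+q)} .
\]
The last step uses $\eps\ge\frac2\pi\rho^s$, $\rho\ge e^{-\kappa}$ and $s\le33\log T$.

Since $0\le Y_tf_t\le1$, we have $(Y_t-f_t)^2\le1-Y_tf_t$. For $T\ge2s$, the loss of this filter is thus at most $T-\frac1{2\pi}T^{1-33(\kappa+q)}$. Averaged over $Y$, the expected regret is at least $\frac1{4\pi}T^{1-33(\kappa+q)}$, so some sequence attains the stated bound.
\end{proof}

\end{document}
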